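# Robust Learning with Uncertain Nested Perturbation Sets on Separated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Lechner, Pathak and Urner showed that every VC class is robustly learnable in the realizable case when the adversary's perturbation type is an unknown member of a totally ordered class. They asked whether realizability can be weakened to zero adversarial Bayes loss. We show that it cannot. Under this weaker promise, for halfplanes and just two Euclidean radii, however close, no learner guarantees loss $\alpha\cdot\mathrm{opt}+\epsilon$ for any constant $\alpha$ once $\epsilon$ is small.

We then determine when a constant factor is attainable for perturbation classes ordered by inclusion. The answer depends on a matching number $\kappa$ of the class. If $\kappa$ is infinite, no factor is attainable with a sample size bounded in terms of the VC dimension. If $\kappa$ is finite, every VC class is learnable with factor 2. For high-probability guarantees this factor is optimal in general, even when $\kappa=0$ and the VC dimension is one. For learners that may abstain, a second matching number decides between factor 1 and no factor at all.

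## 1 Introduction

A predictor is adversarially robust if it keeps the correct label under all admissible perturbations of its input. Often the learner knows the shape of these perturbations but not their size. Lechner et al. [2023] model this by a known class $\mathcal U$ of perturbation types that contains the true type $u^*$. If $\mathcal U$ is totally ordered and some hypothesis in a VC class $\mathcal H$ has zero adversarial loss for $u^*$, they show that samples suffice for learning. Without this realizability assumption, they give a counterexample on three points.

In their counterexample, the larger type lets two oppositely labeled examples be perturbed to the same point. No predictor is then good for both types, and even knowing the distribution would not help. Their conclusion asks what happens if we only assume that the adversarial Bayes loss for $u^*$ is zero. We call such distributions *separated*.

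There is reason to hope that separation suffices. It guarantees a predictor that is perfect for $u^*$ and for every smaller type, and the learner only has to compete with a VC class. Separation has also been observed on standard image datasets [Yang et al., 2020].

We show that separation does not suffice, for two different reasons. The first is that the learner may have to resolve many independent conflicts between a small and a large type. This rules out every approximation factor. The second persists when there are no such conflicts, and it rules out factors below 2. We then prove that, for classes ordered by inclusion, factor 2 is attainable whenever the first obstacle is bounded.

### 1.1 Related work

For a known type, VC classes are robustly learnable [Montasser et al., 2019]. Montasser [2026] and Hanneke and Shaeiri [2026] obtained sample bounds linear in the VC dimension $d$. The latter paper gives the optimal agnostic bound $O((d+\log(1/\delta))/\epsilon^2)$. Our lower bounds are therefore caused by uncertainty about the type. Bhattacharjee et al. [2021] study linear classification on separated data with a known radius.

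Closest to our work is Lechner et al. [2023], whose agnostic guarantees use an attack oracle, as do the guarantees of Montasser et al. [2021] for entirely unknown types. Ashkezari [2026] treats finite classes of types in realizable online learning. Our learners receive only samples.

We use several known ideas. Deterministic labels on a large domain can imitate label noise [Ben-David and Urner, 2014]. Adversarial loss is governed by conflicts between oppositely labeled points [Bhagoji et al., 2019], and it is submodular [Bungert et al., 2023]. Our second lower bound embeds the rent-or-buy problem [Karlin et al., 1988], a special case of online bipartite vertex cover [Wang and Wong, 2015]. Our upper bounds use the maximally robust ERM of Lechner et al. [2023], compression by majority votes [Moran and Yehudayoff, 2016, Montasser et al., 2019], and a leave-one-out argument like that for the closure algorithm [Helmbold et al., 1990].

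### 1.2 Overview of results

Section 2 defines the problem and the matching numbers $\kappa^{\rm abst}(\mathcal U)\le\kappa(\mathcal U)$. All our theorems concern separated distributions and classes $\mathcal U$ ordered by inclusion.

Section 3 treats the standard adversarial loss. Theorem 1 gives a sample lower bound of order $\kappa/(\alpha\epsilon)$ for factor $\alpha$, for large $\kappa$ and small $\epsilon$, using only two hypotheses. Corollary 1 applies it to halfspaces. Theorem 2 attains factor 2 with a sample size linear in $\kappa$. Theorem 3 gives an example with $\kappa=0$ where no smaller factor is possible.

Section 4 treats abstention. Theorem 4 attains factor 1 when $\kappa^{\rm abst}$ is finite. Corollary 2 states the resulting dichotomies for sample bounds that are uniform over all classes of a given VC dimension.

## 2 Setup

A *predictor* is a function $f:\mathcal X\to\{0,1,\star\}$, where $\star$ denotes abstention. A hypothesis class is a set $\mathcal H\subseteq\{0,1\}^{\mathcal X}$. A *perturbation type* is a map $u:\mathcal X\to2^{\mathcal X}$ with $x\in u(x)$. We write $v\subseteq u$ if $v(x)\subseteq u(x)$ for all $x$. A class $\mathcal U$ is a *chain* if any two members are comparable. A chain is totally ordered, in the sense of Lechner et al. [2023], with respect to every $\mathcal H$.

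The adversarial loss and the adversarial abstention loss are

$$\ell^u(f,x,y)=\mathbb 1[\exists z\in u(x):f(z)\ne y],$$

$$\ell^{u,\rm abst}(f,x,y)=\mathbb 1[f(x)\ne y\ \text{ or }\ \exists z\in u(x):f(z)=1-y].$$

We write $\mathcal L_P^u$ and $\mathcal L_P^{u,\rm abst}$ for their expectations under $P$, and $\mathcal L_S^u$ for the empirical loss. Let $\mathrm{opt}_P^u=\inf_{h\in\mathcal H}\mathcal L_P^u(h)$.

**Separation.** A set of labeled examples is *$u$-separated* if $u(x)\cap u(x')=\emptyset$ for all its members $(x,1)$ and $(x',0)$. A distribution $P$ is *$u$-separated* if $\inf_g\mathcal L^u_P(g)=0$, where $g$ ranges over all predictors. For finitely supported $P$, this says that the support is $u$-separated. In general, it implies that a finite sample from $P$ is almost surely $u$-separated.

**Definition 1.** Let $\alpha\ge1$. We let $m_\alpha(\mathcal H,\mathcal U,\epsilon,\delta)$ be the least $m$, or $\infty$ if none exists, for which some learner $A$ satisfies

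$$\Pr_{S\sim P^m}\big[\mathcal L_P^{u^*}(A(S))\le\alpha\,\mathrm{opt}_P^{u^*}+\epsilon\big]\ge1-\delta$$

for every $u^*\in\mathcal U$ and every $u^*$-separated $P$. We define $m_\alpha^{\rm abst}$ in the same way, with $\mathcal L_P^{u^*,\rm abst}$ on the left. Learners may be randomized and improper, and they are not told $u^*$.

**Definition 2** (Conflict matching). A *conflict matching* of size $n$ in a chain $\mathcal U$ consists of types $u,v\in\mathcal U$ and pairs $(x_1,x_1'),\dots,(x_n,x_n')$ such that

- (a) $u(x_i)\cap u(x_j')=\emptyset$ for all $i\ne j$;
- (b) $v(x_i)\cap v(x_i')=\emptyset$ for all $i$;
- (c) $u(x_i)\cap v(x_i')\ne\emptyset$ for all $i$.

It is *direct* if $x_i'\in u(x_i)$ for all $i$. Let $\kappa(\mathcal U)$ be the supremum of the sizes of conflict matchings, and $\kappa^{\rm abst}(\mathcal U)$ that of direct ones.

Conditions (b) and (c) force $v\subseteq u$. They say that a pair can be labeled oppositely and robustly for $v$, but not once $x_i$ must be protected against $u$.

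**Conventions.** We take $d\ge1$ and $\epsilon,\delta\in(0,1/2)$. The lower bounds use finitely supported distributions. The upper bounds are information-theoretic and make the usual assumption that the events involved are measurable, which is automatic on countable domains.

## 3 Learning with the standard adversarial loss

### 3.1 A lower bound for every factor

The first lower bound has the same proof for both losses.

**Theorem 1.** *Consider a conflict matching of size $n$ in a chain $\mathcal U$, with types $u,v$. Suppose that $\mathcal H$ contains the constant 1 and a hypothesis $h$ that equals 1 on every $v(x_i)$ and 0 on every $v(x_i')$. Then for all $\alpha\ge1$ and $\epsilon\le1/(60\alpha)$,*

$$m_\alpha(\mathcal H,\mathcal U,\epsilon,1/10)\ \ge\ \frac1{100\epsilon}\left\lfloor\frac{n-1}{6\alpha}\right\rfloor.$$

*If the matching is direct, the same bound holds for $m_\alpha^{\rm abst}$.*

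By (a) and (b), such a function $h$ always exists. Thus the bound holds for a class of two hypotheses.

*Proof.* Let $q=\lfloor(n-1)/(6\alpha)\rfloor$, and assume $q\ge1$. Put $b=\lceil5\alpha\rceil\le6\alpha$ and $p=10\epsilon/q$. Split the first $qb\le n-1$ pairs into $q$ blocks of size $b$. A vector $\sigma\in[b]^q$ marks one pair in each block.

The distribution $P_\sigma$ gives mass $p$ to $(x_i',0)$ for each marked pair, and mass $p$ to $(x_i,1)$ for each other pair in the blocks. These masses total $10b\epsilon\le1$. The rest goes to $(x_n,1)$. By (a), $P_\sigma$ is separated for both $u$ and $v$. The hypothesis $h$ and the constant 1 show that

$$\mathrm{opt}^v_{P_\sigma}=0,\qquad \mathrm{opt}^u_{P_\sigma}\le10\epsilon.$$

Draw $\sigma$ uniformly, and let $f$ be the output of a successful learner on $m$ examples. Call pair $i$ *ceded* if $f=0$ throughout $v(x_i')$. In the abstention case, call it ceded if $f(x_i')=0$. In either case, a ceded pair gives loss on $(x_i,1)$ for $u$, and any other pair gives loss on $(x_i',0)$ for $v$.

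Let $X$ be the fraction of marked pairs that are not ceded. Let $Y$ be the fraction of all $qb$ pairs that are ceded. The loss for $v$ is at least $10\epsilon X$, so success for $v$ requires $X\le1/10$. The loss for $u$ is at least $p(qbY-q)=10\epsilon(bY-1)$, so success for $u$ requires $Y\le(\alpha+1.1)/b\le1/2$. The learner's output has the same law whichever type is true. Since each failure probability is at most $1/10$,

$$\mathbb EX\le0.2,\qquad\mathbb EY\le0.6.$$

Moving one mark changes $P_\sigma$ by $2p$ in total variation, and hence changes $P_\sigma^m$ by at most $2mp$. Therefore, for each pair $i$ in the blocks,

$$\Pr[i\text{ not ceded}\mid i\text{ marked}]\ge\Pr[i\text{ not ceded}]-2mp.$$

Averaging over $i$ gives $\mathbb EX\ge1-\mathbb EY-2mp$. Thus $m\ge1/(10p)=q/(100\epsilon)$. ∎

**Corollary 1.** *Let $\mathcal H$ be the halfspaces in $\mathbb R^D$, $D\ge2$, including the constants. Let $\mathcal U$ consist of the two types given by closed Euclidean balls of radii $0\le r<R$. Let $\alpha\ge1$, $\epsilon\le1/(60\alpha)$ and $\delta=1/10$.*

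1. *We have $m_\alpha=\infty$. If $R>2r$, then also $m_\alpha^{\rm abst}=\infty$.*
2. *For $r=1/10$, $R=1/4$ and fixed $\alpha$, at least $2^{\Omega(D)}/\epsilon$ examples are needed as $D\to\infty$, even with abstention and for distributions supported in the unit ball.*

*Proof.* Choose $c_1,\dots,c_n\in\mathbb R^{D-1}$ at pairwise distances greater than $2R$. Put $x_i=(c_i,t)$ and $x_i'=(c_i,-t)$. With $t=(r+R)/2$, this is a conflict matching. If $R>2r$, then $t=R/2$ gives a direct one. In both cases $t>r$, so $h(x)=\mathbb 1[x_D\ge0]$ meets the condition of Theorem 1. Since $n$ is arbitrary, part 1 follows.

For part 2, take $t=1/8$ and a maximal set of centers at pairwise distances greater than $1/2$ in the ball of radius $0.9$. Comparing volumes gives $n\ge1.8^{D-1}$, and all the points $x_i,x_i'$ lie in the unit ball. ∎

### 3.2 Learning with factor two

Large conflict matchings are the only obstacle to a constant factor.

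**Theorem 2.** *Let $\mathcal U$ be a chain with $\kappa=\kappa(\mathcal U)<\infty$, and let $\mathrm{VC}(\mathcal H)\le d$. Then*

$$m_2(\mathcal H,\mathcal U,\epsilon,\delta)=O\left(\frac{d\log^2(d/\epsilon)+(\kappa+1)\log(1/\delta)}{\epsilon^2}+\frac{\log(1/\epsilon)}{\epsilon^3}\right).$$

Appendix A shows that we may assume $\mathcal U$ is closed under unions and $\mathcal H$ is closed in the product topology. A sample $S$ that is separated for some type then has a largest such type, denoted $w_S$.

Fix $u^*$, a $u^*$-separated $P$, and $\gamma\in(0,1/2)$. The learner first finds a short list of predictors, one of which is good for $u^*$. This step combines known tools and is proved in Appendix B.

**Lemma 1.** *From $O((d\log^2(d/\gamma)+\log(1/\delta))/\gamma^2)$ examples, one can construct types $u_1\subseteq\dots\subseteq u_L$ in $\mathcal U$ and non-abstaining predictors $g_1,\dots,g_L$, with $L\le\lceil1/\gamma\rceil+1$, such that the following holds with probability at least $1-\delta$. For some $j$, we have $u^*\subseteq u_j$ and*

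$$\mathcal L_P^{u_i}(g_i)\le\mathrm{opt}_P^{u^*}+4\gamma\quad\text{for all }i\le j.$$

The learner cannot identify $j$, so it must combine the whole list. For a single predictor, the set of robustly classified examples shrinks as the type grows. The next lemma replaces the sets robustly classified by the $g_j$ with nested ones. This is where the factor 2 arises.

**Lemma 2.** *Fix types $u_1\subseteq\dots\subseteq u_L$ and non-abstaining predictors $g_1,\dots,g_L$. From $O((L\log L+\log(1/\delta))/\gamma^2)$ examples, one can construct sets $I_1\supseteq\dots\supseteq I_L$ of labeled examples such that $I_j$ is $u_j$-separated and, with probability at least $1-\delta$,*

$$1-P(I_j)\le2\mathcal L_P^{u_j}(g_j)+3\gamma\quad\text{for all }j.$$

*Proof.* Consider functions $\phi:\mathcal X\times\{0,1\}\to\{0,1\}$, and write $\vee,\wedge$ for pointwise maximum and minimum. Let $e(\phi)$ be the fraction of sample examples with $\phi(x,y)\ne y$. Pointwise comparison gives

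$$e(\phi\vee\psi)+e(\phi\wedge\psi)=e(\phi)+e(\psi).\tag{1}$$

Call $\phi$ *$u$-feasible* if $\phi(x,1)\le\phi(x',0)$ whenever $u(x)\cap u(x')\ne\emptyset$. Constants are feasible. Feasibility is preserved by $\vee$, by $\wedge$, and by passing to a smaller type. If $\phi$ is $u$-feasible, then $\{(x,y):\phi(x,y)=y\}$ is $u$-separated.

Define

$$\phi_i(x,1)=\min_{z\in u_i(x)}g_i(z),\qquad\phi_i(x,0)=\max_{z\in u_i(x)}g_i(z).$$

Then $\phi_i$ is $u_i$-feasible and $e(\phi_i)=\mathcal L_S^{u_i}(g_i)$.

We construct $\psi_L,\dots,\psi_1$ in this order. At step $i$, put

$$\mathcal A_i=\{0\}\cup\{\psi_{i+1}\wedge\dots\wedge\psi_j:i<j\le L\},$$

$$\mathcal B_i=\{1\}\cup\{\psi_{i+1}\vee\dots\vee\psi_j:i<j\le L\}.$$

Let $\psi_i$ minimize $e$ over the family

$$\mathcal C_i=\{(\phi_i\vee a)\wedge b:\ a\in\mathcal A_i,\ b\in\mathcal B_i\}.$$

By induction, $\psi_i$ is $u_i$-feasible. Since $\phi_i\in\mathcal C_i$, we have $e(\psi_i)\le e(\phi_i)$.

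Both $\mathcal A_i$ and $\mathcal B_i$ are totally ordered pointwise, and $a\le b$ for all $a\in\mathcal A_i$, $b\in\mathcal B_i$. Hence $\psi_i\vee a$ and $\psi_i\wedge b$ again lie in $\mathcal C_i$. The minimality of $\psi_i$ and (1) give

$$e(\psi_i\wedge a)\le e(a),\qquad e(\psi_i\vee b)\le e(b).$$

Applying these inequalities for $i=j-1,\dots,1$ yields

$$e(\psi_1\wedge\dots\wedge\psi_j)\le e(\phi_j),\qquad e(\psi_1\vee\dots\vee\psi_j)\le e(\phi_j).\tag{2}$$

Let $I_j=\{(x,y):\psi_i(x,y)=y\text{ for all }i\le j\}$. These sets are nested, and $I_j$ is $u_j$-separated. An example outside $I_j$ is an error of the minimum or the maximum in (2). So the empirical mass outside $I_j$ is at most $2\mathcal L_S^{u_j}(g_j)$.

Each step has at most $L^2$ choices. The sequence $(I_j)$ therefore belongs to a family of at most $L^{2L}$ sequences that is fixed before the sample is drawn. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all their empirical masses, and all the losses $\mathcal L_S^{u_j}(g_j)$, are within $\gamma$ of their expectations. ∎

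It remains to serve all the sets $I_j$ with one predictor. This step uses separation and the matching number.

**Lemma 3.** *Fix $u_1\subseteq\dots\subseteq u_L$ in $\mathcal U$ and sets $I_1\supseteq\dots\supseteq I_L$, where $I_j$ is $u_j$-separated. There is a rule $S\mapsto f_S$, with non-abstaining outputs, such that for every $j$ with $u^*\subseteq u_j$,*

$$\mathbb E_{S\sim P^m}\,P\big[(x,y)\in I_j,\ \ell^{u^*}(f_S,x,y)=1\big]\le\frac{2L\kappa+2}{m+1}.$$

*Proof.* Almost surely, $w_S$ exists and contains $u^*$. Let $v_j$ be the smaller of $u_j$ and $w_S$. Call an example *plausible* if adding it to $S$ leaves the sample $w_S$-separated. Call a plausible $(x,y)\in I_j$ *$j$-safe* if

$$v_j(x)\cap v_i(x')=\emptyset\quad\text{for all }i<j\text{ and all plausible }(x',1-y)\in I_i.$$

For every $j$ and every $j$-safe $(x,y)$, set $f_S=y$ on $v_j(x)$. Set $f_S=0$ elsewhere. These assignments are consistent: for equal indices this follows from the separation of $I_j$, and for unequal indices from safety at the larger index.

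By exchangeability, it suffices to consider a $u^*$-separated sample $T=((x_t,y_t))_{t\le m+1}$ and count the indices $t$ for which $(x_t,y_t)\in I_j$ and $f_{T\setminus t}$ has loss on this example.

Call $t$ *critical* if $w_{T\setminus t}\ne w_T$. There are at most two critical indices. Indeed, let $w'$ be the smallest of the types $w_{T\setminus t}$ over critical $t$. It is strictly larger than $w_T$, so some pair in $T$ violates $w'$-separation. Removing any critical index restores $w'$-separation, so every critical index belongs to this pair.

For noncritical $t$, the types $v_i$ are those obtained from $w_T$, and $(x_t,y_t)$ is plausible for $T\setminus t$. Suppose that $t$ is counted. Since $u^*\subseteq v_j$, its example is not $j$-safe. Thus there are $i<j$ and an example $(x_t',1-y_t)\in I_i$, plausible for $T\setminus t$, with

$$v_j(x_t)\cap v_i(x_t')\ne\emptyset.$$

Group these indices by $(i,y_t)$. In each group, the pairs $(x_t,x_t')$ form a conflict matching with types $v_j,v_i$:

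- Condition (a) holds because $(x_t',1-y_t)$ is plausible for a sample containing every other example of the group.
- Condition (b) holds because $(x_t,y_t)$ and $(x_t',1-y_t)$ both lie in $I_i$.
- Condition (c) is the displayed relation.

There are at most $2L$ groups, each of size at most $\kappa$. ∎

A standard majority vote gives high confidence. The proof is in Appendix B.

**Lemma 4.** *Let $\ell$ be $\ell^{u^*}$ or $\ell^{u^*,\rm abst}$, let $I$ be a fixed set, and put $\Delta(f)=P[(x,y)\in I,\ \ell(f,x,y)=1]$. Let $f_1,\dots,f_K$ be independent predictors with $\mathbb E\Delta(f_k)\le\gamma/32$, where $K\ge32\ln(1/\delta)$ is odd. Let $f$ output the label with more than $K/2$ votes, and $\star$ if there is none. Then $\Delta(f)\le\gamma$ with probability at least $1-\delta$.*

*Proof of Theorem 2.* Set $\gamma=\epsilon/12$, and use fresh samples and failure probability $\delta/3$ at each stage. Apply Lemmas 1 and 2. Then run the rule of Lemma 3 on $O(\log(1/\delta))$ samples of size $O((L\kappa+1)/\gamma)$, and output the majority vote $f$. For the index $j$ of Lemma 1, Lemma 4 gives

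$$\mathcal L_P^{u^*}(f)\le1-P(I_j)+\gamma\le2(\mathrm{opt}_P^{u^*}+4\gamma)+4\gamma=2\,\mathrm{opt}_P^{u^*}+\epsilon.$$

Since $L=O(1/\epsilon)$, the sample sizes add up to the stated bound. ∎

### 3.3 The factor two is optimal

The loss in Lemma 2 cannot be avoided by any learner.

**Theorem 3.** *There are a countable domain, a chain $\mathcal U$ with $\kappa(\mathcal U)=0$, and a class $\mathcal H$ with $\mathrm{VC}(\mathcal H)=1$ with the following property. For every $\alpha\in[1,2)$ there are $\epsilon,\delta>0$ such that $m_\alpha(\mathcal H,\mathcal U,\epsilon,\delta)=\infty$. The hard distributions are separated for every type in $\mathcal U$.*

*Proof.* **The classes.** The domain consists of *centers* $x_a$, *leaves* $x'_{b,i}$ and *connectors* $z_{a,i}$. Here $a,i$ are positive integers and $b$ is a finite tuple of positive integers. For $j\ge1$, define

$$u_j(x_a)=\{x_a\}\cup\{z_{a,i}:i\le j\},\qquad u_j(z_{a,i})=\mathcal X,$$

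$$u_j(x'_{b,i})=\begin{cases}\{x'_{b,i}\}\cup\{z_{a,i}:a\text{ occurs in }b\}&\text{if }i\le j,\\ \{x'_{b,i}\}&\text{if }i>j.\end{cases}$$

These types form a chain $\mathcal U$. To see that $\kappa(\mathcal U)=0$, suppose that $u_j(x)$ meets $u_l(x')$. We show that $u_l(x)$ also meets $u_l(x')$. This is clear if $x=x'$ or if either point is a connector. Otherwise the common point is some $z_{a,i}$ with $i\le l$, and it belongs to $u_l(x)$. So (b) and (c) never hold together.

Give centers rank 0, and give $x'_{b,i}$ and $z_{a,i}$ rank $i$. Let $\mathcal H$ consist of the thresholds $h_t=\mathbb 1[\mathrm{rank}\le t]$ for $t\ge-1$. Its VC dimension is one.

**A distribution with no good predictor.** Choose an integer $k$ and $\eta>0$ with $\beta:=(1-\eta)(2-1/k)>\alpha$. Choose $D$ with $(1-\eta)^D\le\eta$, and put $\epsilon=(\beta-\alpha)/(15k)$. An integer $N$ will be chosen last.

With probability $1/3$, the distribution $P_0$ outputs $(x_a,1)$ with $a$ uniform in $[N]$. For each $i\le2k$, with probability $1/(3k)$ it outputs $(x'_{b,i},0)$ with $b$ uniform in $[N]^D$. For the type $u_j$ with $j\le2k$, the hypothesis $h_j$ has loss $j/(3k)$ and $h_{-1}$ has loss $1/3$. Let $o_j=\min(j,k)/(3k)$ be the smaller of these.

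We claim that every predictor $f$ has some $j\le2k$ with

$$\mathcal L_{P_0}^{u_j}(f)\ge\beta o_j\ge\alpha o_j+5\epsilon.\tag{3}$$

The second inequality holds because $o_j\ge1/(3k)$. For the first, let

$$A_i=\{a\in[N]:f=1\text{ throughout }u_i(x_a)\}.$$

If $|A_i|\ge\eta N$, then at least a $1-\eta$ fraction of the tuples $b$ contain some $a\in A_i$. For such a tuple $f(z_{a,i})=1$, so $f$ has loss on $(x'_{b,i},0)$ for every $u_j$ with $j\ge i$.

If $|A_i|\ge\eta N$ for all $i\le2k$, the loss for $u_{2k}$ is at least $2(1-\eta)/3\ge\beta o_{2k}$. Otherwise, let $j$ be the first index with $|A_j|<\eta N$. For $u_j$, the predictor loses at least a $1-\eta$ fraction of the centers and of each of the first $j-1$ groups of leaves. Hence

$$\mathcal L_{P_0}^{u_j}(f)\ge(1-\eta)\frac{k+j-1}{3k}\ge\beta o_j,$$

because $k+j-1\ge(2-1/k)\min(j,k)$. This proves (3).

**Making the distribution separated.** Fix a learner and a sample size $m$. Draw $Z_1,\dots,Z_M$ independently from $P_0$, and let $P$ be their empirical distribution. Generate a sample from $P$ by drawing $m$ uniform indices in $[M]$, and let $f$ be the learner's output.

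Conditioned on these indices, the sample and the learner's randomness, the remaining $Z_t$ are independent draws from $P_0$. There are at least $M-m$ of them. By Hoeffding's inequality we can choose $M$, independently of $N$, so that with probability at least $3/4$,

$$|\mathcal L_P^{u_j}(g)-\mathcal L_{P_0}^{u_j}(g)|\le\epsilon\quad\text{for all }j\le2k\text{ and }g\in\{f,h_{-1},h_j\}.$$

The distribution $P$ is separated for every type unless the index of a drawn center occurs in a drawn tuple. This has probability at most $M^2D/N$, which is at most $1/4$ for large $N$.

Thus, with probability at least $1/2$, the distribution $P$ is separated and, by (3), some $j\le2k$ satisfies

$$\mathcal L_P^{u_j}(f)\ge\alpha o_j+4\epsilon>\alpha(o_j+\epsilon)+\epsilon\ge\alpha\,\mathrm{opt}_P^{u_j}+\epsilon.$$

By averaging, there are a fixed separated $P$ and a fixed $j$ for which the learner fails with probability at least $1/(4k)$. Take $\delta=1/(5k)$. ∎

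## 4 Learning with the adversarial abstention loss

A learner that may abstain need not label the connectors in the preceding example. More generally, abstention removes the factor 2, and only direct matchings remain an obstacle.

**Theorem 4.** *Let $\mathcal U$ be a chain with $\kappa^{\rm abst}=\kappa^{\rm abst}(\mathcal U)<\infty$, and let $\mathrm{VC}(\mathcal H)\le d$. Then*

$$m_1^{\rm abst}(\mathcal H,\mathcal U,\epsilon,\delta)=O\left(\frac{\kappa^{\rm abst}\log(1/\delta)}{\epsilon}+\frac{d\log^2(d/\epsilon)+\log(1/\delta)}{\epsilon^2}\right).$$

By Theorem 1, the dependence $\kappa^{\rm abst}/\epsilon$ is optimal in the worst case over $\mathcal H$ for constant $\delta\le1/10$.

*Proof.* Pass to the closures of Appendix A, and apply Lemma 1 with $\gamma=\epsilon/5$ and failure probability $\delta/2$. The set $I=\{(x,y):\ell^{u_1}(g_1,x,y)=0\}$ is $u_1$-separated, and on the event of that lemma $1-P(I)\le\mathrm{opt}_P^{u^*}+4\gamma$.

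Given a fresh sample $S$ of size $m$, define plausibility as in Lemma 3. Put $f_S(x)=y$ if $(x,y)\in I$ is plausible, and abstain elsewhere. This is well defined because $I$ is separated.

We count leave-one-out losses on $I$ in a $u^*$-separated sample $T$ of size $m+1$. As before, at most two indices are critical. For a noncritical $t$ with $(x_t,y_t)\in I$, we have $f_{T\setminus t}(x_t)=y_t$. A loss therefore gives a point $x_t'\in u^*(x_t)$ such that $(x_t',1-y_t)$ lies in $I$ and is plausible for $T\setminus t$.

For each label, these pairs form a direct conflict matching with types $u^*,u_1$. Plausibility gives (a), since $u^*\subseteq w_T$, and the separation of $I$ gives (b). So the expected loss of $f_S$ on $I$ is at most $(2\kappa^{\rm abst}+2)/(m+1)$.

Taking $m=O((\kappa^{\rm abst}+1)/\gamma)$ and applying Lemma 4 with failure probability $\delta/2$ gives total loss at most $\mathrm{opt}_P^{u^*}+5\gamma$. ∎

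For Euclidean balls with radii in $[r,2r]$, we have $\kappa^{\rm abst}=0$: if $x'\in u(x)$, their midpoint lies in $v(x)\cap v(x')$. Hence the condition $R>2r$ in Corollary 1 is sharp. This agrees with the known relation between abstention and doubling the radius [Tramèr, 2022].

Say that $\mathcal U$ *admits factor $\alpha$* if $\sup_{\mathrm{VC}(\mathcal H)\le d}m_\alpha(\mathcal H,\mathcal U,\epsilon,\delta)<\infty$ for all $d,\epsilon,\delta$. Define the same notion with abstention using $m_\alpha^{\rm abst}$. Theorems 1–4 give the following.

**Corollary 2.** *Let $\mathcal U$ be a chain.*

1. *It admits some finite factor if and only if $\kappa(\mathcal U)<\infty$. In that case it admits factor 2. Some chain with $\kappa=0$ admits no smaller factor.*
2. *With abstention, it admits some finite factor if and only if $\kappa^{\rm abst}(\mathcal U)<\infty$. In that case it admits factor 1.*

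## 5 Conclusion

Zero adversarial Bayes loss cannot replace realizability when the perturbation type is uncertain, even for halfplanes and two radii. For chains, the matching numbers determine exactly when it yields a constant factor uniformly over classes of bounded VC dimension.

Several questions remain. We do not know the optimal dependence on $\epsilon$ in Theorem 2. Theorem 3 uses a failure probability that shrinks as $\alpha$ approaches 2, so a smaller factor may be possible for guarantees in expectation. Finally, a particular hypothesis class can be learnable even when $\kappa$ is infinite, and we do not characterize individual pairs $(\mathcal H,\mathcal U)$.

## A Maximal perturbation types

We adapt the closure idea in Appendix A of Lechner et al. [2023]. Replace $\mathcal H$ by its closure in the compact space $\{0,1\}^{\mathcal X}$. This preserves its restrictions to finite sets, and hence its VC dimension. It can only decrease $\mathrm{opt}$.

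Add to $\mathcal U$ the pointwise unions of all its nonempty subfamilies. The result is a chain that is closed under unions. Both matching numbers are unchanged. Indeed, if the types of a finite matching are unions, its finitely many intersection and membership requirements already hold for sufficiently large members of those unions. Conditions (a) and (b) pass to these smaller types. It therefore suffices to prove the upper bounds for the enlarged classes.

Two kinds of maximal type now exist.

**Separation.** If a sample is separated for some type, it is separated for the union of all such types. This is because an intersection for the union would already occur for one member. The union is $w_S$.

**Bounded empirical loss.** Suppose that $\mathcal H_u=\{h\in\mathcal H:\mathcal L_S^u(h)\le\lambda\}$ is nonempty for some $u$. Then there is a largest such $u$. Each $\mathcal H_u$ is a finite union of closed sets, and these classes are nested. By compactness, one hypothesis belongs to all the nonempty ones. Its loss for the union of their types is also at most $\lambda$, since its finitely many sample errors for the union all occur for a single member.

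## B Proofs

### B.1 Proof of Lemma 1

Call a sample $u$-realizable if some $h\in\mathcal H$ has zero loss on it for $u$. We use the following result.

**Leave-one-out bound** [Hanneke and Shaeiri, 2026, Section 1.1]. *Let $\mathrm{VC}(\mathcal H)\le d$, and let $T\mapsto h_T\in\mathcal H$ be a deterministic rule on multisets with $\mathcal L_T^u(h_T)=0$ whenever $T$ is $u$-realizable. Let $B(T)$ be the majority vote of $h_{T'}$ over all $2^{|T|}$ subsamples $T'$, with ties resolved as 1. Then every $u$-realizable $T$ satisfies*

$$\sum_t\ell^u(B(T\setminus t),x_t,y_t)\le60d.$$

Choose $h_T$ to have zero loss for the largest type for which $T$ is realizable, and arbitrarily if there is no such type. This one rule satisfies the assumption for every $u\in\mathcal U$.

Let $S$ be the training sample, of size $m$, and let $S'\subseteq S$ be nonempty and $u$-realizable. By exchangeability, every distribution $Q$ on $S'$ satisfies

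$$\mathbb E_{T\sim Q^{180d}}\,\mathcal L_Q^u(B(T))\le1/3.$$

The minimax theorem gives a distribution over $T\in(S')^{180d}$ under which each example of $S'$ suffers loss with probability at most $1/3$. By Hoeffding's inequality and a union bound, some majority of $K=O(\log m)$ predictors $B(T)$ has zero loss on $S'$ for $u$.

Let $\mathcal G(S)$ be the set of all majorities of this form. Each is specified by $s=180dK$ sample indices, without reference to a type. For a fixed index sequence, the predictor $g$ is independent of the remaining examples. Its error sets are nested as $u$ varies, so they form a class of VC dimension at most one. Uniform convergence and a union bound over the $m^s$ sequences give, with probability at least $1-\delta/2$,

$$\sup_{g\in\mathcal G(S),\,u\in\mathcal U}|\mathcal L_P^u(g)-\mathcal L_S^u(g)|=O\left(\frac sm+\sqrt{\frac{s\log m+\log(1/\delta)}m}\right).$$

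For the stated sample size, this is at most $\gamma$.

For each $l=0,\dots,\lceil1/\gamma\rceil$, take the largest type for which some hypothesis has empirical loss at most $l\gamma$. Skip $l$ if there is no such type. The examples that this hypothesis classifies robustly form a realizable subsample, so some $g\in\mathcal G(S)$ also has empirical loss at most $l\gamma$ for that type. List these types and predictors in order of $l$. The types are nondecreasing.

Finally, fix $h^*\in\mathcal H$ with $\mathcal L_P^{u^*}(h^*)\le\mathrm{opt}_P^{u^*}+\gamma$. With probability at least $1-\delta/2$, its empirical loss is at most $\mathrm{opt}_P^{u^*}+2\gamma$. The least $l$ with $l\gamma\ge\mathcal L_S^{u^*}(h^*)$ then has $l\gamma\le\mathrm{opt}_P^{u^*}+3\gamma$, and its type contains $u^*$. This entry and all earlier entries have true loss at most $\mathrm{opt}_P^{u^*}+4\gamma$ for their own types. ∎

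### B.2 Proof of Lemma 4

Call $f_k$ good if $\Delta(f_k)\le\gamma/4$. By Markov's inequality, each $f_k$ is good with probability at least $7/8$. By Hoeffding's inequality, with probability at least $1-e^{-K/32}\ge1-\delta$, at most $K/4$ are not good.

For either loss, if $f$ has loss on an example, then at least $K/2$ of the $f_k$ do. At least $K/4$ of these are good. Therefore

$$\Delta(f)\le\frac4K\sum_{k\text{ good}}\Delta(f_k)\le\gamma.\qquad∎$$
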